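# A Two-Grid Proof of Density Level Set Estimation via Almost Linear Time DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni and Zhong (AAAI'21) showed that a hashing-based DBSCAN runs in almost linear time and estimates each connected component of a density level set with Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$. The setting is a continuous, compactly supported density in fixed dimension $D$, whose level set is $\beta$-regular and has separated components. We give a short, self-contained proof of this theorem for the same algorithm. It uses one Chernoff bound and one geometric observation: two touching cubes of a grid share a corner, and a single cube of a shifted grid surrounds that corner. The proof halves the constant in the error bound and needs only $O(\log(1/\delta))$ hash functions for failure probability $\delta$. We also prove the companion result on removing false clusters, with the original merging radius for $D\le36$ and a radius larger by a factor $O(\sqrt D)$ otherwise. We show that some change of radius is necessary in very high dimension.

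## Introduction

Density-based clustering looks for the connected regions in which a distribution is dense. Given $n$ samples from an unknown density $f$ on $\mathbb R^D$ and a level $\lambda$, the goal is to recover the connected components of $\{x: f(x)\ge\lambda\}$. Jiang (2017) proved that, under regularity assumptions, DBSCAN (Ester et al. 1996) does this with Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$. This matches the lower bound of Tsybakov (1997) up to logarithmic factors. Jang and Jiang (2019) reached the same rate in subquadratic time. Esfandiari, Mirrokni and Zhong (2021), whom we cite as EMZ, reached it in almost linear time by replacing neighborhood queries with randomly shifted grids.

The analysis of EMZ has four ingredients:

1. a uniform convergence theorem;
2. a fine net of core points on the level set;
3. a lemma that every close pair of samples collides under some hash function;
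4. a chaining of these collisions along curves in the level set.

**Our results.** We reprove their guarantee for the core points (Corollary 7) and their main theorem on connected components (their Theorem 18, our Theorem 9). In the latter, the leading constant drops from 4 to 2. The number of hash functions needed drops from $O(\log(n/\delta))$ to $\lceil\log_2(8/\delta)\rceil$, or to two if the shifts are fixed in advance. The uniqueness claim in that theorem needs a precise reading, which we give with its statement.

We then treat the removal of false clusters (their Theorem 20, our Theorem 10). This is the only place where we change a parameter of the algorithm, and only for $D>36$.

**Our techniques.** Connectivity does not require close pairs to collide. The core points in one bucket of the first hash function are connected by construction, so it is enough to link buckets that touch. One further grid, shifted along the diagonal, makes all of these links at once. Only two partitions of space then matter, and a Chernoff bound controls both. Thus ingredients 1, 3 and 4 disappear, and ingredient 2 reduces to the fact that a box with a large expected count is nonempty.

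**Related work.** Shin, Shomorony and Macgregor (2025) give a dynamic version of the EMZ algorithm, with a statistical analysis that follows EMZ. Our comparison of cell masses with the core threshold, and our use of the gap between components, are as in these works and in Jiang (2017). Histogram estimators of level sets and their components are analyzed by Singh, Scott and Nowak (2009) and Steinwart (2015). The square-root form of the Chernoff bound goes back to Okamoto (1959).

Diagonal shifts are also classical. Chan (1998) uses about $D+1$ of them to place every close pair in a common small cell, and Ma and Chow (2004) use shifted grids in a clustering heuristic. Our contribution is the connectivity argument of Lemma 8 and the short analysis that it permits.

## Preliminaries

Let $X=\{x_1,\dots,x_n\}$ be i.i.d. samples from a density $f$ on $\mathbb R^D$. Write $d$ for Euclidean distance and $B(S,\rho)=\{x: d(x,S)\le\rho\}$. The Hausdorff distance is
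$$d_{Haus}(S,T)=\max\Big\{\sup_{x\in S}d(x,T),\ \sup_{y\in T}d(y,S)\Big\}.$$
Let $L_f(\lambda)=\{x: f(x)\ge\lambda\}$. We fix $\lambda>0$ such that $L:=L_f(\lambda)$ is nonempty. For a Borel set $Q$, let $N(Q)=|X\cap Q|$ and $\mu(Q)=n\int_Q f$.

## Near Linear Time DBSCAN

**Algorithm 1** (EMZ)

1. Inputs: $X,t,\varepsilon,k$.
2. Partition $\mathbb R^D$ into *cells* according to the value of $\lfloor x/(2\varepsilon)\rfloor$. A sample is a *core point* if its cell contains at least $k$ samples.
3. Draw $\eta_1,\dots,\eta_t$ independently and uniformly from $[0,2\varepsilon]$. Let $h_i(x)=\lfloor (x+\eta_i\mathbf 1)/(2\varepsilon)\rfloor$, where $\mathbf 1=(1,\dots,1)$. The cubes $h_i^{-1}(z)$, $z\in\mathbb Z^D$, are the *$h_i$-buckets*.
4. Build a graph $G$ on $X$. In each bucket, join the core points by a star. Join each non-core point to one core point that shares a bucket with it, if there is one.
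5. Return the connected components of $G$.

The graph has $O(tn)$ edges. Sorting the hash values gives running time $O(tDn\log n)$. The analysis is unchanged if the cells in step 2 are translated by a vector independent of $X$.

We call a component of $G$ a *cluster* if it contains a core point. All other components are isolated vertices. Cells and buckets have diameter
$$\Delta:=2\varepsilon\sqrt D .$$
Hence every edge has length at most $\Delta$, and every point of a cluster is within $\Delta$ of a core point.

## Theoretical Analysis

### Assumptions and Parameters

The first two assumptions and the choice of $\varepsilon$ follow the account of the EMZ setting in Shin, Shomorony and Macgregor (2025). We do not need their requirement that the support be convex.

**Assumption 1.** $f$ is continuous on $\mathbb R^D$ and has compact support.

**Assumption 2** ($\beta$-regularity). There are $\beta>0$, $0<C_1\le C_2$ and $0<\lambda_c<\lambda$ such that, for all $x\in L_f(\lambda-\lambda_c)\setminus L$,
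$$C_1\,d(x,L)^\beta\le\lambda-f(x)\le C_2\,d(x,L)^\beta .$$

**Assumption 3.** $L$ has finitely many connected components.

The components are compact, so the least distance $\sigma$ between two of them is positive. We set $\sigma=\infty$ if $L$ is connected. EMZ use such a separation through their Corollary 9, and Jiang (2017) assumes it. We list it separately because Assumptions 1 and 2 do not imply it: take $f$ proportional to $(1-d(x,S))_+$ with $S=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$ and $\lambda=\max f$. It is also necessary, since a finite sample cannot give distinct clusters to infinitely many components.

Fix $\delta\in(0,1)$, put $u=1+\sqrt{\ln(8n/\delta)}$, and let $C_{\delta,n}$ be any number at least $3u$. The customary choice $C_0\log(2/\delta)\sqrt{D\log n}$, with $C_0$ a large constant, qualifies. Take $t\ge\log_2(8/\delta)$, which allows the original $t=100\log(n/\delta)$, and set
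$$\gamma=\frac{C_{\delta,n}}{\sqrt k},\qquad \varepsilon=\frac12\left(\frac{k}{n\lambda(1-2\gamma)}\right)^{1/D},\qquad r=\left(\frac{10\gamma\lambda}{C_1}\right)^{1/\beta}.$$
We require $k$ to satisfy
$$k\ge4^DC_{\delta,n}^2,\qquad 10\gamma\lambda\le\lambda_c,\qquad 5r<\sigma,\tag{1}$$
$$C_2(2\Delta)^\beta\le\gamma\lambda .\tag{2}$$
In particular, $\gamma<1/10$ and $2\Delta\le r$. Since $\Delta\le\sqrt D\,(2k/(n\lambda))^{1/D}$, these conditions hold throughout the usual range
$$M_1\,C_{\delta,n}^2\ \le\ k\ \le\ M_2\,C_{\delta,n}^{2D/(2\beta+D)}\,n^{2\beta/(2\beta+D)},\tag{3}$$
where $M_1$ is sufficiently large and $M_2$ is sufficiently small in terms of $D$, $f$ and $\lambda$. The lower bound gives (1) and the upper bound gives (2).

### Counting Samples

**Lemma 4.** *Fix a countable Borel partition of $\mathbb R^D$. With probability at least $1-\delta/4$, every part $Q$ satisfies*
$$\big|\sqrt{N(Q)}-\sqrt{\mu(Q)}\big|\le u.\tag{4}$$

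*Proof.* Let $Z$ be binomial with mean $m>0$. For $a>0$ and $s=\sqrt{a/m}$,
$$\mathbb E\,s^{Z-a}\le e^{m(s-1)}\,e^{a(1/s-1)}=e^{-(\sqrt a-\sqrt m)^2}.$$
Put $v=u-1$. By Markov's inequality, each of the events $\sqrt Z>\sqrt m+v$ and $\sqrt Z<\sqrt m-v$ has probability at most $e^{-v^2}=\delta/(8n)$. This is also true when $m=0$.

A part with too few samples for (4) has $\mu(Q)>1$, and at most $n$ parts have $\mu(Q)>1$. A part with too many samples contains some $x_i$. Given $x_i$, the number $Z$ of other samples in its part $Q$ is binomial with mean at most $\mu(Q)$, and a violation forces $\sqrt Z\ge\sqrt{N(Q)}-1>\sqrt{\mu(Q)}+v$. A union bound over these at most $2n$ events completes the proof. $\square$

Given $\eta_1$, each $j\ge2$ independently satisfies
$$(\eta_j-\eta_1)\bmod2\varepsilon\in[\varepsilon/2,\ 3\varepsilon/2]\tag{5}$$
with probability $1/2$. So some $j$ does, except with probability $2^{1-t}\le\delta/4$. Fix the first such $j$.

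A *piece* is a nonempty intersection of an $h_1$-bucket with an $h_j$-bucket. By (5), a piece is a box with all sides at least $\varepsilon/2$, so it has at least $4^{-D}$ times the volume of a cell. The pieces form a partition that is independent of $X$.

Let $\mathcal E$ be the event that $j$ exists and that (4) holds for all cells and all pieces. Then $\Pr[\mathcal E]\ge1-3\delta/4$. The rest of the proof of the main theorem is deterministic.

### Density Level Set Estimation

**Lemma 5.** *If $f(x)\ge(1-10\gamma)\lambda$, then $d(x,L)\le r$. If $d(x,L)\le2\Delta$, then $f(x)\ge(1-\gamma)\lambda$.*

*Proof.* The first claim is the lower bound in Assumption 2, which applies because $10\gamma\lambda\le\lambda_c$.

Suppose the second claim fails at $x$. By continuity, the segment from $x$ to a nearest point of $L$ contains a point $y$ with $\gamma\lambda<\lambda-f(y)\le\lambda_c$. But Assumption 2 and (2) give $\lambda-f(y)\le C_2(2\Delta)^\beta\le\gamma\lambda$, a contradiction. $\square$

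**Lemma 6.** *On $\mathcal E$:*

1. *a cell on which $f\ge(1-\gamma)\lambda$ contains at least $k$ samples;*
2. *a cell on which $f\le(1-10\gamma)\lambda$ contains fewer than $k$ samples;*
3. *a piece on which $f\ge(1-\gamma)\lambda$ contains a sample.*

*Proof.* We have $n\lambda(2\varepsilon)^D=k/(1-2\gamma)$ and $\gamma\sqrt k\ge3u$. In the three cases, respectively,
$$\mu(Q)\ge k\,\frac{1-\gamma}{1-2\gamma}\ge k(1+\gamma/3)^2\ge(\sqrt k+u)^2,$$
$$\mu(Q)\le k\,\frac{1-10\gamma}{1-2\gamma}\le k(1-\gamma)^2<(\sqrt k-u)^2,$$
$$\mu(Q)\ge4^{-D}k>u^2.$$
Each claim now follows from (4). $\square$

**Corollary 7.** *On $\mathcal E$, the set $X_{\rm core}$ of core points satisfies*
$$X\cap B(L,\Delta)\subseteq X_{\rm core}\subseteq B(L,r+\Delta)\qquad\text{and}\qquad d_{Haus}(X_{\rm core},L)\le2r.$$

*Proof.* We use Lemmas 5 and 6. A cell that meets $B(L,\Delta)$ lies in $B(L,2\Delta)$, so it has at least $k$ samples. This gives the first inclusion, and it puts a core point within $\Delta$ of each point of $L$. A cell with at least $k$ samples contains a point where $f>(1-10\gamma)\lambda$, so it lies in $B(L,r+\Delta)$. $\square$

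### Connected Components

For a connected component $C$ of $L$, let $\mathcal A(C)$ be the finite family of $h_1$-buckets whose closures meet $C$. Let $X_C$ be the set of samples in these buckets. Note that $X\cap C\subseteq X_C$.

**Lemma 8.** *On $\mathcal E$, every bucket in $\mathcal A(C)$ contains a core point, and $X_C$ lies in a single cluster.*

*Proof.* A bucket $A\in\mathcal A(C)$ lies in $B(L,\Delta)$. Each of its pieces therefore contains a sample (Lemmas 5 and 6), and all of its samples are core points (Corollary 7). The star of $A$ puts these samples in one cluster, which we call the *color* of $A$.

Suppose the closures of $A,A'\in\mathcal A(C)$ meet. As cubes of one grid, they share a corner. By (5), this corner is in the interior of some $h_j$-bucket $W$. Then $W\cap A$ and $W\cap A'$ are nonempty, so they are pieces, and each contains a core point. The star of $W$ connects these two points. Hence $A$ and $A'$ have the same color.

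For each color, take the union of the closed buckets of that color. We obtain finitely many disjoint closed sets that cover $C$, and each of them meets $C$. Since $C$ is connected, there is only one color. $\square$

**Theorem 9.** *Suppose Assumptions 1–3 hold and the parameters are chosen as above, with $k$ satisfying (1) and (2). With probability at least $1-\delta$, for each connected component $C$ of $L_f(\lambda)$ there is a unique connected component $\hat C$ of $G$ containing $X_C$, and*
$$d_{Haus}(C,\hat C)\le 2r=2\left(\frac{\lambda}{C_1}\cdot\frac{10\,C_{\delta,n}}{\sqrt k}\right)^{1/\beta}.$$
*Distinct components $C$ give distinct clusters $\hat C$. If $C$ contains a closed ball of radius $4r$, then no other component of $G$ is within Hausdorff distance $4r$ of $C$.*

*Proof.* Assume $\mathcal E$. Lemma 8 gives $\hat C$. Each point of $C$ shares its $h_1$-bucket with a point of $\hat C$, so $C\subseteq B(\hat C,\Delta)$.

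By Corollary 7, every cluster lies in $B(L,r+2\Delta)\subseteq B(L,2r)$. As $C'$ ranges over the components of $L$, the sets $B(C',2r)$ are at least $\sigma-4r>\Delta$ apart, so no edge joins two of them. Each cluster therefore lies in exactly one of these sets, and for $\hat C$ that set is $B(C,2r)$. This proves the bound and the distinctness.

Finally, suppose $B(\{z\},4r)\subseteq C$. A component of $G$ within Hausdorff distance $4r$ of $C$ has a point in this ball. That point is in $X_C$, so the component is $\hat C$. $\square$

**The rate.** At the upper end of (3), the error is $O\big((C_{\delta,n}^2/n)^{1/(2\beta+D)}\big)$. For $C_{\delta,n}=3u$ this is $O\big((\log(n/\delta)/n)^{1/(2\beta+D)}\big)$. The randomness of the shifts was used only to obtain (5), so the theorem also holds with $t=2$, $\eta_1=0$ and $\eta_2=\varepsilon$.

**Uniqueness.** As in the proof of EMZ, $\hat C$ is singled out as the cluster that contains the samples next to $C$. For a degenerate $C$, the distance bound alone cannot single it out. If $L=\{z\}$, then every sample at distance in $(2r,4r]$ from $z$ is an isolated vertex within Hausdorff distance $4r$ of $L$.

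## Removal of False Clusters

Besides the clusters $\hat C$, the graph $G$ may have extra clusters just outside $L$. Following the pruning approach of Kpotufe and von Luxburg (2011) and Jiang (2017), EMZ absorb them by hashing again at a larger scale.

1. Run Algorithm 1.
2. Let $\varepsilon'=r\cdot\max\{8,\frac43\sqrt D\}$ and $t'\ge4\ln(4n/\delta)$.
3. For $i\in[t']$, let $h_i'(x)=\lfloor(x+\eta_i'\mathbf 1)/(2\varepsilon')\rfloor$, with the $\eta'_i$ independent and uniform in $[0,2\varepsilon']$.
4. In each new bucket, join the core points by a star. Add these edges to $G$ to obtain $\tilde G$.

EMZ take $\varepsilon'=8r$, which is our value when $D\le36$. Their description does not specify which points are hashed again. Their proof treats them as core points, and so do we. As before, a cluster of $\tilde G$ is a component with a core point, and all other components are isolated vertices.

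**Theorem 10.** *In the setting of Theorem 9, suppose also that $\sigma>4r+2\varepsilon'\sqrt D$, which holds in the range (3) for $M_1$ sufficiently large. With probability at least $1-\delta$, the clusters of $\tilde G$ correspond bijectively to the connected components of $L_f(\lambda)$. Corresponding sets are at Hausdorff distance at most $2r$, and all other pairs are at Hausdorff distance more than $4r$.*

*Proof.* Condition on an outcome of Algorithm 1 in $\mathcal E$. Edges of $\tilde G$ have length at most $2\varepsilon'\sqrt D<\sigma-4r$. So each cluster of $\tilde G$ still lies in a single set $B(C,2r)$.

Let $x$ be a core point. By Corollary 7, it is within $r+\Delta$ of some component $C$. By Lemma 8, we can fix a core point $y\in\hat C$ with $d(x,y)\le r+2\Delta\le2r$. As in EMZ, a union bound over the coordinates gives
$$\Pr[h'_i(x)\ne h'_i(y)]\le\frac{\|x-y\|_1}{2\varepsilon'}\le\frac{r\sqrt D}{\varepsilon'}\le\frac34 .$$
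Hence, except with probability $n(3/4)^{t'}\le\delta/4$, every core point is connected in $\tilde G$ to some $\hat C$.

The clusters of $\tilde G$ are then sets $\tilde C$ with $\hat C\subseteq\tilde C\subseteq B(C,2r)$, one for each $C$. So $d_{Haus}(C,\tilde C)\le2r$. Any other component of $L$ is at distance at least $\sigma-2r>4r$ from $\tilde C$. $\square$

The factor $\sqrt D$ comes from passing from $\ell_2$ to $\ell_1$. The proof in EMZ omits this factor when it applies their $\ell_1$ collision lemma to Euclidean distances. The appendix shows that the statement with $\varepsilon'=8r$ is false for $D\ge2^{24}$. We do not decide whether that radius suffices for $36<D<2^{24}$. Theorem 9 is unaffected.

## Appendix: The Merging Radius in High Dimension

Nothing above depends on this appendix. Fix $\delta$, take any admissible $C_{\delta,n}=O(\sqrt{\log n})$, and let $k=\lceil\ln^2n\rceil$. For any fixed density satisfying Assumptions 1–3, the range (3) holds for large $n$, and $\gamma$, $r$ and $\Delta/\gamma$ tend to $0$.

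**Proposition 11.** *Let $D\ge2^{24}$. There is a density with convex support, satisfying Assumptions 1–3 with $\beta=1$ and $L$ connected, that has the following property. For infinitely many $n$, with probability at least $1-\delta$, the merging procedure with $\varepsilon'=8r$ returns a cluster at Hausdorff distance at least $1$ from $L$.*

*Proof.* Let $K=120\sqrt D$. Choose sample sizes $n_1<n_2<\cdots$ whose values of $\gamma$ satisfy $\gamma_1<1/(2K)$ and $\gamma_{i+1}\le\gamma_i/(2D)$. Put $a_i=\gamma_i/(3\sqrt D)$ and $w_i=160\gamma_i$. By nested intervals, there is $p\in\mathbb R^D$ with
$$p_\ell\in\big[(\ell-1)w_i/D,\ \ell w_i/D\big]+w_i\mathbb Z\qquad\text{for all } i \text{ and all }\ell\in[D].$$

Let $L=p+[0,1]^D$ and $I_i=p-[a_i,4a_i]^D$. Choose $g:\mathbb R^D\to[1,K]$ that is continuous away from $p$, equals $K$ outside $\bigcup_iI_i$, and equals $1$ on each cube $J_i=p-[2a_i,3a_i]^D$. Let
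$$f(x)=\lambda\big(1-g(x)\,d(x,L)\big)_+,$$
where $\lambda$ normalizes $f$. The support is the convex set $B(L,1/K)$. The assumptions hold with $\beta=1$, $C_1=\lambda$, $C_2=K\lambda$ and $\lambda_c=\lambda/2$. At $n=n_i$ we have $r=10\gamma_i$ and $2\varepsilon'=w_i$.

Take $i$ large enough that (1) and (2) hold and $2\Delta\le a_i/4$, and assume $\mathcal E$. Call $x$ *low* if all coordinates of $x-p$ are at most $-3a_i/4$, and *high* if all are at least $-a_i/2$. The cube $J_i$ contains a cell, and $f\ge(1-\gamma_i)\lambda$ on $J_i$. By Lemma 6, there is a low core point.

Also by Lemma 6, every point of a cluster is within $2\Delta$ of some $y$ with $g(y)\,d(y,L)<10\gamma_i$. Such a $y$ cannot lie in $I_m$ for $m<i$. If it lies in $I_m$ for $m>i$, or in none of these cubes, then all coordinates of $y-p$ are at least $-a_i/4$. Otherwise $y\in I_i$. So every point of a cluster is low or high. No edge of $G$ joins the two kinds, since $\Delta<a_i/4$.

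The $D$ open intervals $(p_\ell-3a_i/4,\ p_\ell-a_i/2)$ have length $a_i/4>2w_i/D$. By the choice of $p$, they cover $\mathbb R/w_i\mathbb Z$. For every shift $\eta'$, some coordinate therefore has a bucket boundary that separates all low points from all high points. Hence some cluster of $\tilde G$ has only low points. Its distance from $p+\mathbf 1\in L$ is at least $1$. $\square$
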